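\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\F{{\mathbb F}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\A{{\mathcal A}}
\def\C{{\mathcal C}}
\def\D{{\mathcal D}}
\def\X{{\mathbf X}}
\def\Y{{\mathbf Y}}
\def\G{{\mathbf G}}
\def\M{{\mathbf M}}
\def\bP{{\mathbf P}}
\def\bI{{\mathbf I}}
\def\e{{\mathbf e}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Matched Kronecker-Structured Subspace Detection Can Require Exponentially Many Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many entries of a tensor must be observed to decide whether it lies in a given Kronecker-structured (KS) subspace or differs from every member of that subspace in a constant fraction of its entries. For matrices, a constant number of rows and columns suffices for every KS subspace. We prove that this fails for tensors of high order. There is a fixed subspace $\A\subset\R^m$ such that every reliable detector for $\A^{\otimes d}$ must observe $\Omega(2^d)$ entries. The bound holds for adaptive detectors with two-sided error, even when $99\%$ of the entries are wrong under the alternative. It also holds over every finite field $\F_q$, at every distance below $1-1/q$. In particular, there is a fixed binary linear code whose tensor powers cannot be tested with a number of queries subexponential in the number of factors. The exponential loss in the known testers for tensor product codes is therefore necessary.
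\end{abstract}

\section{Introduction}

A matched subspace detector decides whether a signal lies in a known subspace \cite{SF}. When most of the signal is missing, the basic question is how many entries must be observed. For vectors, Balzano, Recht and Nowak \cite{BRN} showed that, under incoherence assumptions, slightly more entries than the dimension of the subspace are enough. If every mode of an order-$d$ tensor lies in an $n$-dimensional subspace $\A\subset\R^m$, that dimension is $n^d$, so vectorizing is expensive. Jindal and Nokleby \cite{JN} proposed to use the Kronecker structure instead. They analyzed matrices observed on an intersection or a union of rows and columns, with bounds that depend on coherence, and expected the analysis to carry over to higher orders. A different tensor model is studied in \cite{LLS}.

There is good reason to hope for a large saving. A tensor lies in $\A^{\otimes d}$ exactly when each of its fibers lies in $\A$, and a fiber has only $m$ entries. For matrices, checking a few random rows and columns works without any coherence assumption. For every order, checking $O(d)$ random fibers works when the residual energy is evenly spread. Both facts are elementary and are recalled in Theorem~\ref{th:upper}. They raise the following question: \emph{does Kronecker structure alone always permit detection from a number of entries polynomial in $m$ and $d$?}

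In coding theory this is the question of testing tensor product codes, which goes back to the multilinearity test \cite{BFL}. Let $\delta$ be the relative minimum distance of $\A$. Ben-Sasson and Sudan \cite{BS} gave a positive answer when $\delta$ is so close to one that $\delta^d$ is a large constant. Viderman \cite{Vid} removed this hypothesis, with a tester that reads $m^2\delta^{-O(d)}\mathrm{poly}(d)$ entries at constant distance. Chiesa, Manohar and Shinkar \cite{CMS} improved the underlying hyperplane test, still with a factor $\delta^d$. Viderman's bound remains the one in use \cite{ABGNV}. On the negative side, Valiant \cite{Val} showed that the row and column test for two factors need not be \emph{robust}; see also \cite{CR,GM}, and \cite{Kal} for a related separation with three factors. These results concern particular tests or expansion properties. We know of no earlier lower bound, valid for all testers, that is superpolynomial in $m$ and $d$.

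We answer the question negatively, with a lower bound exponential in $d$ for one fixed subspace $\A$. The proof uses a linear system on an expander that is far from satisfiable but looks satisfiable on every small set of variables. This is the idea behind the degree lower bounds of Grigoriev \cite{Gri} and Schoenebeck \cite{Sch}. We encode each variable by a matrix whose entries rarely reveal its value, using a variant of Valiant's example. The main difficulty is to show that the resulting tensor is far from $\A^{\otimes d}$, a space whose minimum distance is exponentially small. We do this with an entropy inequality that tensorizes without loss. Its proof uses the entropic sumset calculus of \cite{KV,Tao,GMT,GGMT}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} gives the lower bound and the construction, and Section~\ref{sec:analysis} discusses consequences and limits. Section~\ref{sec:msd} gives detectors for comparison, and Section~\ref{sec:conclusion} concludes. The main lemmas are proved in the appendices.

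\textit{\textbf{Mathematical Notation:}} Bold letters denote vectors, matrices and tensors, $\e_x$ is a standard basis vector, and $\mathbf 1$ is the all-ones vector. We write $\langle\Lambda,\M\rangle=\sum_{x,y}\Lambda_{xy}\M_{xy}$, and $|\xi|$ for the number of nonzero entries of a vector $\xi$. Entropy and mutual information are $H$ and $I$.

\section{Model Definition}
\label{sec:model}

Let $\F$ be $\R$ or a finite field, and let $q=|\F|$, with $1/q=0$ for $\R$. For a subspace $\A\subset\F^m$, the KS subspace $\D=\A^{\otimes d}$ consists of the $m\times\dots\times m$ tensors of order $d$ whose fibers all lie in $\A$. We write $\dist(\Y,\D)$ for the smallest fraction of the entries of $\Y$ that must be changed to obtain a member of $\D$. Given $\varepsilon>0$, the hypotheses are
\[
\mathcal H_0:\ \Y\in\D,\qquad\qquad \mathcal H_1:\ \dist(\Y,\D)\ge\varepsilon .
\]

For a set $\Omega$ of positions, $\Y_\Omega$ is the restriction of $\Y$ to $\Omega$, and $\D_\Omega=\{\G_\Omega:\G\in\D\}$. We need one standard fact about two factors.

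\begin{lemma}\label{lm:rectangle}
Let $\D=\D^+\otimes\D^-$. Suppose that the columns of a matrix $\Y^+$ lie in $\D^+$, the rows of a matrix $\Y^-$ lie in $\D^-$, and the two matrices agree on $I\times J$. Then $\Y^+_{I\times J}\in\D_{I\times J}$.
\end{lemma}
\begin{proof}
The common restriction lies in $(\D^+_I\otimes\F^J)\cap(\F^I\otimes\D^-_J)=\D^+_I\otimes\D^-_J=\D_{I\times J}$.
\end{proof}

\subsection{Missing Signals}

A \emph{detector} knows $\D$, observes at most $k$ entries of $\Y$ without noise, and declares a hypothesis. It may use randomness, and it may choose each position after seeing the earlier values. Over $\R$ its rules are assumed measurable. Every fixed or random pattern of missing entries, including the two patterns of \cite{JN}, is a special case. The false alarm probability $P_{FA}$ is the supremum of the probability of declaring $\mathcal H_1$ over tensors satisfying $\mathcal H_0$. The detection probability $P_D$ is the infimum of the same probability over tensors satisfying $\mathcal H_1$. A detector is \emph{reliable} if $P_D-P_{FA}\ge1/4$.

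\section{Main Results}
\label{sec:main}

\begin{theorem}\label{th:main}
Let $\F$ be $\R$ or a finite field. There are an integer $m$ and a subspace $\A\subset\F^m$ with the following property. For every $0<\varepsilon<1-1/q$ there is a $d_0$ such that, for all $d\ge d_0$, every detector for $\A^{\otimes d}$ that observes at most $k$ entries satisfies
\[
P_D\le P_{FA}+k^2\,4^{-d}.
\]
In particular, a reliable detector needs $k\ge 2^{d-1}$.
\end{theorem}

We build $\A$ from two ingredients. Put $p=3$ if $\F$ has characteristic $2$, and $p=2$ otherwise. The first ingredient is a pair of sets of $\Z_p$-labelings of the edges of a graph. Fix an order of the edges at each vertex $v$, and write $b|_v$ for the labels that a labeling $b$ gives to those edges.

\begin{lemma}\label{lm:labels}
There are an integer $r$, a linear subspace $B\subset\Z_p^r$ and a constant $\sigma>0$ such that the following holds for every $d$. There are an $r$-regular bipartite multigraph, with parts $V^+,V^-$ of size $d$ and edge set $E$, and a vector $c\in\Z_p^E$, for which the sets
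\[
Z^+=\{b\in\Z_p^E: b|_v\in B\ \ \forall v\in V^+\},\qquad
Z^-=\{b\in\Z_p^E: (b-c)|_v\in B\ \ \forall v\in V^-\}
\]
have these properties.
\begin{enumerate}[(a)]
\item Any $b^+\in Z^+$ and $b^-\in Z^-$ differ on more than $|E|/10$ edges.
\item There are weights $\nu^\pm:Z^\pm\to\F$, each summing to $1$, such that
$\sum_{b\in Z^+}\nu^+(b)\phi(b)=\sum_{b\in Z^-}\nu^-(b)\phi(b)$
for every $\phi:\Z_p^E\to\F$ that depends on at most $\sigma d$ coordinates.
\end{enumerate}
For $p=2$, these objects do not depend on $\F$, and the weights lie in $\Z[1/2]$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ingredients}.
\end{proof}

The second ingredient encodes a label $b\in\Z_p$ by a matrix $\M_b$. Many disjoint linear checks force the row label and the column label to agree, while far fewer entries reveal the label.

\begin{lemma}\label{lm:matrices}
For every $\kappa>0$ there are a finite abelian group $\Sigma$, subspaces $W_b^\pm\subset\F^\Sigma$ and matrices $\M_b\in W_b^+\otimes W_b^-$ for $b\in\Z_p$, and a nonempty family $\mathcal L$ of $\Sigma\times\Sigma$ matrices with entries $0,\pm1$ and pairwise disjoint supports, such that:
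\begin{enumerate}[(a)]
\item Every $\Lambda\in\mathcal L$ satisfies $\langle\Lambda,\M_b\rangle=1$ for all $b$, and annihilates $W_b^+\otimes W_{b'}^-$ whenever $b\ne b'$.
\item The set $\Theta$ of positions at which the matrices $\M_b$ are not all equal has $|\Theta|\le\kappa|\mathcal L|$.
\item There are nonzero subspaces $W_\circ^\pm\subset\bigcap_bW_b^\pm$. All of $W_b^\pm$ and $W_\circ^\pm$ are invariant under translations of $\Sigma$. One permutation of $\Sigma$ carries $W_b^-$ to $W_{b+1}^-$ for every $b$.
\end{enumerate}
The matrices, and spanning sets of the subspaces, have integer entries that depend only on $p$ and $\kappa$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ingredients}.
\end{proof}

\textit{Constants.} Take $r,\sigma$ from Lemma~\ref{lm:labels}. Choose $\kappa>0$ so that
\begin{equation}\label{eq:kappa}
2^r(751\kappa)^\sigma\le1/4 .
\end{equation}
Apply Lemma~\ref{lm:matrices} with this $\kappa$, and set
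\begin{equation}\label{eq:constants}
w=\frac{|\Sigma|^2}{|\mathcal L|}\ge1,\qquad \beta=\frac1{250w},\qquad L=\lceil 3/\beta\rceil\le751w .
\end{equation}
None of these constants depends on $d$.

\textit{An encoder.} Add one index $*$ to $\Sigma$, and put $\bar\Sigma=\Sigma\cup\{*\}$. For each subspace $W$ in Lemma~\ref{lm:matrices}, let $\bar W=W\oplus\F\e_*$. Extend $\M_b$ and $\Lambda\in\mathcal L$ by a zero row and a zero column. Part (a) of that lemma remains true for the spaces $\bar W_b^\pm$. Define $T:\F^{\bar\Sigma}\to\F^{\Sigma\times\{1,2,3\}}$ by
\begin{equation}\label{eq:T}
(Tu)_{x,1}=u_x,\qquad (Tu)_{x,2}=u_*,\qquad (Tu)_{x,3}=u_x-u_* .
\end{equation}
On a tensor, $T$ acts along every axis.

\textit{The subspace.} Call the elements of $E\times\{1,\dots,L\}$ \emph{slots}. Each slot has a row axis and a column axis, both indexed by $\bar\Sigma$. A tensor on all these axes is an element of the tensor product, over slots, of the matrix spaces $\F^{\bar\Sigma\times\bar\Sigma}$. We also view it as one large matrix, by grouping the row axes and grouping the column axes. On the row axes and the column axes respectively, define
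\begin{equation}\label{eq:C}
\C^\pm=\sum_{b\in Z^\pm}\ \bigotimes_{(e,l)}\bar W^\pm_{b_e},\qquad \D^\pm=T\C^\pm .
\end{equation}
Put $\C=\C^+\otimes\C^-$ and $\D=T\C=\D^+\otimes\D^-$.

Since $Z^\pm$ is a Cartesian product over the vertices of $V^\pm$, the space $\D^\pm$ is a tensor product over those vertices. Let
\[
\A^\pm=T\Big(\sum_{b\in B}\ \bigotimes_{i=1}^r(\bar W^\pm_{b_i})^{\otimes L}\Big),\qquad \A=\A^+\otimes\A^-,\qquad m=(3|\Sigma|)^{2rL}.
\]
Then $\D^+=(\A^+)^{\otimes d}$. By Lemma~\ref{lm:matrices}(c), permuting the indices on each column axis removes the shift $c$ and turns $\D^-$ into $(\A^-)^{\otimes d}$. Thus $\D$ equals $\A^{\otimes d}$ up to a permutation of positions, which does not affect the detection problem. The subspace $\A$ does not depend on $d$.

\textit{The hard signals.} Let $\mathcal N=\bar W_\circ^+\otimes\bar W_\circ^-$. These matrices are compatible with every label. For a set $S$ of slots and a tensor $\mathbf N\in\mathcal N^{\otimes S^c}$ on the remaining slots, put
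\begin{equation}\label{eq:hard}
\X^\pm_{S,\mathbf N}=\sum_{b\in Z^\pm}\nu^\pm(b)\Big(\bigotimes_{(e,l)\in S}\M_{b_e}\Big)\otimes\mathbf N .
\end{equation}
Let $\mathcal F_0$ be the span of the tensors $\X^+_{S,\mathbf N}$ over all $S$ and $\mathbf N$, and let $\mathcal F=T\mathcal F_0$.

A \emph{translation} $\tau$ chooses an element $a\in\Sigma$ for each axis and permutes the indices of that axis by $(x,i)\mapsto(x+a,i)$. Translations preserve $\D^+$, $\D^-$ and the distance to $\D$. The next two lemmas say that a random translate of a member of $\mathcal F$ looks like a member of $\D$, although $\mathcal F$ contains a tensor far from $\D$.

\begin{lemma}\label{lm:hidden}
Let $\Y\in\mathcal F$, let $|\Omega|\le k$, and let $\tau$ be a uniformly random translation. Then $(\tau\Y)_\Omega\in\D_\Omega$ with probability at least $1-k^24^{-d}$.
\end{lemma}

\begin{lemma}\label{lm:far}
If $\varepsilon<1-1/q$ and $d$ is large enough, some $\Y^\star\in\mathcal F$ has $\dist(\Y^\star,\D)\ge\varepsilon$.
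\end{lemma}

Both are proved in Appendix~\ref{app:hard}. We combine them by the argument of Ben-Sasson, Harsha and Raskhodnikova \cite{BHR} for adaptive tests of linear properties.

\begin{proof}[Proof of Theorem~\ref{th:main}]
We may assume $k^24^{-d}\le1$. Let $\phi_\Omega(\Y)$ be the probability that the detector observes exactly the set $\Omega$ and declares $\mathcal H_0$. It depends only on $\Y_\Omega$.

Suppose that $\F$ is finite. Let $\G$ be uniform on $\D$ and let $\tau$ be an independent uniform translation. The tensor $\G+\tau\Y^\star$ always satisfies $\mathcal H_1$. If $(\tau\Y^\star)_\Omega=\G'_\Omega$ for some $\G'\in\D$, then
\begin{equation}\label{eq:shift}
\E_{\G}\,\phi_\Omega(\G+\tau\Y^\star)=\E_{\G}\,\phi_\Omega(\G+\G')=\E_{\G}\,\phi_\Omega(\G).
\end{equation}
Lemma~\ref{lm:hidden} therefore gives
\[
1-P_D\ \ge\ \sum_{|\Omega|\le k}\E\,\phi_\Omega(\G+\tau\Y^\star)\ \ge\ (1-k^24^{-d})\sum_{|\Omega|\le k}\E\,\phi_\Omega(\G)\ \ge\ (1-k^24^{-d})(1-P_{FA}),
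\]
which implies the claim.

Over $\R$, let $\G$ be an isotropic Gaussian on $\D$ and let its variance tend to infinity. For fixed $\G'\in\D$, the total variation distance between $\G$ and $\G+\G'$ tends to zero, so \eqref{eq:shift} holds up to an error that tends to zero. There are finitely many pairs $(\tau,\Omega)$, and the same bound follows.
\end{proof}

\section{Analysis}
\label{sec:analysis}

Theorem~\ref{th:main} is not confined to one short factor, and it matches the form of the known dependence on the minimum distance.

\begin{corollary}\label{cor:codes}
Fix $\F$ and $0<\varepsilon<1-1/q$, and let $\A$ and $d\ge d_0$ be as in Theorem~\ref{th:main}.
\begin{enumerate}[(a)]
\item The bound of Theorem~\ref{th:main} holds with $\A\otimes\mathcal B$ in place of $\A$, for every subspace $\mathcal B$ containing $\mathbf 1$.
\item There are a constant $\alpha>0$ and factors of arbitrarily small relative minimum distance $\delta$ for whose $d$-th tensor power every detector satisfies $P_D\le P_{FA}+k^2\delta^{\alpha d}$.
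\end{enumerate}
\end{corollary}
\begin{proof}
(a) The map $\Y\mapsto\Y\otimes\mathbf 1$ sends $\A^{\otimes d}$ into $\A^{\otimes d}\otimes\mathcal B^{\otimes d}$. It does not decrease the distance to the subspace, because fixing the $\mathcal B$-indices of a member of the larger space gives a member of $\A^{\otimes d}$. Each entry of $\Y\otimes\mathbf 1$ is an entry of $\Y$, so a detector for the larger space gives one for $\A^{\otimes d}$.

(b) Let $\delta_0$ be the relative minimum distance of $\A$. We have $\delta_0<1$ because $\dim\A\ge2$. The factor $\A^{\otimes j}$ has $\delta=\delta_0^j$. Apply Theorem~\ref{th:main} with order $jd$, and define $\alpha$ by $\delta_0^\alpha=1/4$.
\end{proof}

Taking asymptotically good codes for $\mathcal B$ in (a) gives hard factors of unbounded length, with rate and relative distance bounded away from zero. By (b), the factor $\delta^{-O(d)}$ in \cite{Vid} cannot be replaced by $\delta^{-o(d)}$ for general codes, whichever tester is used.

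A tensor has $N=m^d$ entries, so Theorem~\ref{th:main} requires a fixed positive power of $N$. Theorem~\ref{th:upper}(a) below shows that $O(\sqrt{mN}/\varepsilon)$ entries always suffice. For our subspace and constant $\varepsilon$, the number of entries needed is thus $2^{\Theta(d)}=N^{\Theta(1)}$.

The result has two limits. First, it is a worst-case statement about $\A$, and the constant $m$ is far too large for numerical experiments. Second, $\mathcal H_1$ counts wrong entries and says nothing about their sizes, so there is no conflict with guarantees that assume an incoherent residual. The theorem shows that such an assumption, which is not needed for matrices, cannot be replaced at high order by the promise that almost all entries are wrong.

\section{Matched Subspace Detection}
\label{sec:msd}

For comparison we record two elementary detectors. Part (a) is the usual row and column test, and part (b) is the Efron--Stein argument \cite{ES}. For a real tensor $\Y\notin\D$, let $\mathbf R$ be $\Y$ minus its orthogonal projection onto $\D$. As in \cite{BRN,JN}, its coherence is $\mu(\mathbf R)=m^d\|\mathbf R\|_\infty^2/\|\mathbf R\|_F^2$.

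\begin{theorem}\label{th:upper}
The following hold for every subspace $\A$, with $P_{FA}=0$ and $P_D\ge3/4$.
\begin{enumerate}[(a)]
\item Observing $\lceil2/\varepsilon\rceil$ random rows and as many random columns of any matrix unfolding of $\Y$ suffices. In particular, $O(m^{\lceil d/2\rceil}/\varepsilon)$ entries suffice.
\item Over $\R$, for the alternative $\Y\notin\D$ with $\mu(\mathbf R)\le\mu$, observing $\lceil2d\mu\rceil$ random fibers suffices.
\end{enumerate}
\end{theorem}
\begin{proof}
Call a row, column or fiber bad if it is outside the corresponding subspace. Both detectors declare $\mathcal H_1$ exactly when they see a bad one.

(a) Let $\rho_1,\rho_2$ be the fractions of bad rows and bad columns. Obtain $\Y^+$ by zeroing the bad columns, and $\Y^-$ by zeroing the bad rows. Lemma~\ref{lm:rectangle} gives $\dist(\Y,\D)\le\rho_1+\rho_2$. Under $\mathcal H_1$ the miss probability is therefore at most $e^{-2}$.

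(b) Let $\mathbf U_j$ be the orthogonal projection onto $\A$ along mode $j$, and let $\rho_j$ be the fraction of bad mode-$j$ fibers. The projections commute, so $\bI-\prod_j\mathbf U_j\preceq\sum_j(\bI-\mathbf U_j)$. The tensor $(\bI-\mathbf U_j)\mathbf R=(\bI-\mathbf U_j)\Y$ is supported on the bad mode-$j$ fibers, and has energy at most $m\|\mathbf R\|_\infty^2$ on each. Hence $\|\mathbf R\|_F^2\le m^d\|\mathbf R\|_\infty^2\sum_j\rho_j$. A random fiber is thus bad with probability at least $1/(d\mu)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Kronecker structure alone reduces the number of entries needed for detection to about the square root of the size of the tensor. We have shown that in the worst case it cannot reduce that number below a fixed power of the size. The best exponent remains open. It is also open which factors are hard: our construction does not decide the question for generic subspaces, or for multilinear polynomials on a small grid.

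\appendices

\section{Entropy Inequalities}
\label{app:entropy}

In this appendix, random variables take values in a finite abelian group. They may be arbitrarily dependent unless stated otherwise.

\begin{theorem}[Kaimanovich--Vershik \cite{KV}; see also \cite{Tao}]\label{th:KV}
If $X_1,X_2,X_3$ are independent, then
\[
H(X_1+X_2+X_3)-H(X_1+X_2)\le H(X_2+X_3)-H(X_2).
\]
\end{theorem}

We also use a form of Ruzsa's triangle inequality (compare \cite{GMT}). For arbitrary $X_1,X_2,X_3$,
\begin{equation}\label{eq:triangle}
H(X_1-X_3)\le H(X_1-X_2)+H(X_2-X_3)-H(X_2\mid X_1,X_3).
\end{equation}
Indeed, $H(X_1-X_2,X_2-X_3)=H(X_1-X_3)+H(X_1-X_2\mid X_1-X_3)$, and the last term is at least $H(X_2\mid X_1,X_3)$.

Define
\begin{align}
J(X,Y)&=I(X;X-Y)=H(X-Y)-H(Y\mid X),\nonumber\\
\Delta(X,Y)&=I(X;Y)+J(X,Y)+J(Y,X)=2\big[H(X)+H(Y)+H(X-Y)\big]-3H(X,Y).\label{eq:defect}
\end{align}
We call $\Delta$ the \emph{defect}; the same quantity appears in \cite{GGMT}. It is symmetric and nonnegative. Any two of $H(X)$, $H(Y)$, $H(X-Y)$ differ by at most $\Delta(X,Y)$, since their difference is a difference of two of the three mutual informations in \eqref{eq:defect}.

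\begin{lemma}\label{lm:replace}
Let $A$ be conditionally independent of $(U,X)$ given $Y$, and put $\gamma=J(X,Y)+\Delta(Y,A)$. Then
\[
\text{(i) } H(X-A)\le H(A\mid Y)+\gamma,\qquad
\text{(ii) } J(X,A)\le\gamma,\qquad
\text{(iii) } H(U\pm X)\le H(U\pm A)+\gamma .
\]
\end{lemma}
\begin{proof}
Conditional independence gives $H(Y\mid X,A)\ge H(Y\mid X)-I(Y;A)$. Also $H(Y-A)=H(A\mid Y)+J(Y,A)$. Substituting both into \eqref{eq:triangle} for $(X,Y,A)$ proves (i). Part (ii) follows from (i) and $H(A\mid X)\ge H(A\mid Y)$. For (iii), apply \eqref{eq:triangle} to $(X,A,\mp U)$, and use (i) and $H(A\mid X,U)\ge H(A\mid Y)$.
\end{proof}

\begin{lemma}\label{lm:sum}
For $n\ge1$, random variables $Q,Y_0,X_1,Y_1,\dots,X_n,Y_n$, and any choice of signs,
\[
H\Big(\sum_{j=1}^n\pm X_j\Big)\le H(Q)+\sum_{j=1}^n\Big[\Delta(X_j,Y_j)+3\Delta(Y_j,Q)+7\Delta(Y_0,Q)\Big].
\]
\end{lemma}
\begin{proof}
Put $\Delta_0=\Delta(Y_0,Q)$. We replace the summands one at a time, with $U$ denoting the sum of the other current summands.

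Using fresh randomness, draw $Q_j$ from the conditional law of $Q$ given $Y_j$. By Lemma~\ref{lm:replace}(iii) with $(X,Y,A)=(X_j,Y_j,Q_j)$, replacing $X_j$ by $Q_j$ lowers the entropy of the sum by at most $\Delta(X_j,Y_j)+\Delta(Y_j,Q)$. By part (ii) with $(X,Y,A)=(Q_j,Y_j,Q)$ and constant $U$, we have $J(Q_j,Q)\le2\Delta(Y_j,Q)$.

Again using fresh randomness, draw $A_j$ from the conditional law of $Y_0$ given $Q$. By part (iii) with $(X,Y,A)=(Q_j,Q,A_j)$, replacing $Q_j$ by $A_j$ lowers the entropy by at most $2\Delta(Y_j,Q)+\Delta_0$. After all replacements,
\begin{equation}\label{eq:replaced}
H\Big(\sum_j\pm X_j\Big)\le H\Big(\sum_j\pm A_j\Big)+\sum_j\big[\Delta(X_j,Y_j)+3\Delta(Y_j,Q)\big]+n\Delta_0 .
\end{equation}

Given $Q$, the $A_j$ are independent and identically distributed. Draw two more such copies $A',A''$, and put $h=H(Y_0\mid Q)\le H(Q)+\Delta_0$. Part (i) with $(X,Y,A)=(A',Q,A'')$ gives $H(A'-A''\mid Q)\le h+2\Delta_0$. Add the terms $\pm A_j$ to $A'-A''$ one at a time. Apply Theorem~\ref{th:KV} conditionally on $Q$, taking its middle variable to be $-A''$ when adding $A_j$, and $A'$ when adding $-A_j$. Each term raises the conditional entropy by at most $2\Delta_0$. Hence
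\[
H\Big(\sum_j\pm A_j\ \Big|\ Q\Big)\le H\Big(A'-A''+\sum_j\pm A_j\ \Big|\ Q\Big)\le H(Q)+(2n+3)\Delta_0 .
\]
Removing the conditioning costs at most $I(A_1,\dots,A_n;Q)\le\sum_jI(A_j;Q)\le n\Delta_0$. The total coefficient of $\Delta_0$ in \eqref{eq:replaced} is then $4n+3\le7n$.
\end{proof}

The next lemma is the inequality that we tensorize. Its loss is linear in $w$, which is what allows $L=O(w)$ in \eqref{eq:constants}.

\begin{lemma}\label{lm:slot}
Let $u=(u_{xy})_{x,y\in\bar\Sigma}$ be a random array with entries in a finite abelian group. Let $h_T$ be the average entropy of an entry of $Tu$, and put
\[
h_R=\frac14\,\E_{x,y\in\Sigma}\,H(u_{xy},u_{x*},u_{*y},u_{**}),\qquad
h_\Lambda=\E_{\Lambda\in\mathcal L}\,H(\langle\Lambda,u\rangle),
\]
with uniform averages. Then $h_T\ge(1-\beta)h_R+\beta h_\Lambda$.
\end{lemma}
\begin{proof}
Fix $x,y\in\Sigma$ and consider the $3\times3$ block $v_{ij}=(Tu)_{(x,i),(y,j)}$. Each of its rows and columns has the form $(X,Y,X-Y)$ and so has a defect. Let $a=\sum_{i,j}H(v_{ij})$. The entropy of the whole block is $H(v)=H(u_{xy},u_{x*},u_{*y},u_{**})$. Put $g_{xy}=a/9-H(v)/4$ and $g=\E\,g_{xy}=h_T-h_R$.

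The third column of $v$ is the difference of the first two. By \eqref{eq:defect}, the entropies of the three columns therefore sum to at least $\frac32H(v)$. So the three column defects sum to at most
\[
2a-\tfrac92H(v)=18g_{xy}.
\]
The same holds for rows. In particular $g_{xy}\ge0$, and the first column and the second row give
\[
\Delta(u_{xy},u_{*y})\le18g_{xy},\qquad \Delta(u_{*y},u_{**})\le18g_{xy}.
\]
Moving along one column and one row shows that each $H(v_{ij})$ is within $36g_{xy}$ of $H(v_{22})=H(u_{**})$. Averaging gives $H(u_{**})\le h_T+36g=h_R+37g$.

Choose $y_0$ with $\Delta(u_{*y_0},u_{**})\le18g$. For each $\Lambda\in\mathcal L$, apply Lemma~\ref{lm:sum} with $Q=u_{**}$ and $Y_0=u_{*y_0}$, and with one pair $(X_j,Y_j)=(u_{xy},u_{*y})$ for each $(x,y)$ in the support of $\Lambda$. The supports are disjoint, so every nonnegative function $f$ on $\Sigma\times\Sigma$ satisfies $\E_\Lambda\sum_{(x,y)\in\operatorname{supp}\Lambda}f(x,y)\le w\,\E_{x,y}f(x,y)$. Consequently
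\[
h_\Lambda\le h_R+37g+(1+3+7)\cdot18\,wg\le h_R+250wg=h_R+g/\beta ,
\]
which is the claim.
\end{proof}

\section{The Two Ingredients}
\label{app:ingredients}

\begin{theorem}[Marcus--Spielman--Srivastava \cite{MSS}]\label{th:MSS}
For every $r\ge3$ and every $d$, there is an $r$-regular bipartite multigraph with $d$ vertices in each part whose nontrivial adjacency eigenvalues have absolute value at most $2\sqrt{r-1}$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lm:labels}]
By the Gilbert--Varshamov bound, for a large enough $r$ there is a subspace $B\subset\Z_p^r$ with $\dim B\le r/4$ such that every nonzero vector of $B^\perp$ has weight at least $2\sqrt r+2$. Take the graph of Theorem~\ref{th:MSS}. Put $\sigma=1/(r^2+r)$ and $s=\sigma d$. Let $Z_0^-$ be the set $Z^-$ for $c=0$, so that $Z^-=c+Z_0^-$.

\emph{Part (a).} The space $Z^++Z_0^-$ has at most $p^{|E|/2}$ elements. A Hamming ball of radius $|E|/10$ has fewer than $p^{|E|/2}$ elements, because the $p$-ary entropy of $1/10$ is below $1/2$ for $p=2,3$. So some $c$ is at distance more than $|E|/10$ from $Z^++Z_0^-$. This proves (a).

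\emph{Expansion.} This step follows \cite{SS}. Let $K^\pm=\{\zeta\in\Z_p^E:\zeta|_v\in B^\perp\ \forall v\in V^\pm\}$. These are the orthogonal complements of $Z^+$ and $Z_0^-$. For $\zeta\in K^\pm$, let $\|\zeta\|_\pm$ be the number of $v\in V^\pm$ with $\zeta|_v\ne0$, so that $\|\zeta\|_\pm\le|\zeta|\le r\|\zeta\|_\pm$. We claim that for $\zeta^\pm\in K^\pm$,
\begin{equation}\label{eq:expansion}
a:=\|\zeta^+\|_++\|\zeta^-\|_-\le2d/r\quad\Longrightarrow\quad|\zeta^++\zeta^-|\ge a .
\end{equation}
By the expander mixing lemma, at most $ra^2/(4d)+\sqrt r\,a$ edges join the vertices counted by $\|\zeta^+\|_+$ to those counted by $\|\zeta^-\|_-$. The supports of $\zeta^+$ and $\zeta^-$ can meet only on these edges. Hence $|\zeta^++\zeta^-|\ge(2\sqrt r+2)a-ra^2/(2d)-2\sqrt r\,a\ge a$.

\emph{Part (b).} Call a representation $\xi=\zeta^++\zeta^-$, with $\zeta^\pm\in K^\pm$, \emph{of the first kind} if $\|\zeta^-\|_-\le s$, and \emph{of the second kind} if $\|\zeta^+\|_+\le s$.

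Each $\xi$ has at most one representation of the first kind. Indeed, two of them differ by $(\zeta,-\zeta)$ with $\zeta\in K^+\cap K^-$, where $\|\zeta\|_-\le2s$ and so $\|\zeta\|_+\le2rs$. Since $2s(r+1)=2d/r$, \eqref{eq:expansion} gives $\zeta=0$. The same holds for the second kind.

If $|\xi|\le s$, the two kinds coincide. Indeed, a representation of the first kind has $\|\zeta^+\|_+\le|\xi|+|\zeta^-|\le(r+1)s$. So \eqref{eq:expansion} applies and gives $\|\zeta^+\|_+\le|\xi|\le s$. The converse is symmetric.

Let $\omega=-1$ if $p=2$, and let $\omega\in\F_4$ be a primitive cube root of unity if $p=3$. Define $f^+(\xi)=\omega^{c\cdot\zeta^-}$ if $\xi=\zeta^++\zeta^-$ is a representation of the first kind, and $f^+(\xi)=0$ if there is none. Define $f^-$ by the same formula, using the second kind. Put
\[
\nu^\pm(b)=p^{-|E|}\sum_\xi f^\pm(\xi)\,\omega^{-\xi\cdot b},\qquad\text{so that}\qquad \sum_b\nu^\pm(b)\,\omega^{\xi\cdot b}=f^\pm(\xi).
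\]
For $\zeta\in K^+$ we have $f^+(\xi+\zeta)=f^+(\xi)$, so $\nu^+$ is supported on $Z^+$. For $\zeta\in K^-$ we have $f^-(\xi+\zeta)=\omega^{c\cdot\zeta}f^-(\xi)$, so $\nu^-$ is supported on $c+Z_0^-=Z^-$. Both sum to $f^\pm(0)=1$. Since $f^+(\xi)=f^-(\xi)$ for $|\xi|\le s$, they have the same marginal on every set of at most $s$ coordinates. This is the identity in (b).

For $p=2$ the weights lie in $\Z[1/2]$. For $p=3$, compose them with an $\F_2$-linear map $\F_4\to\F_2$ that fixes $1$. The new weights lie in $\F$ and still have the required supports, sums and equal marginals.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:matrices}]
As in \cite{Val}, we split the identity matrix between a subspace and its orthogonal complement. Index $\F^3$ by $\Z_3$, let $U\subset\F^3$ consist of the vectors with sum zero, and let
\[
\bP_0=\begin{pmatrix}0&-1&-1\\0&1&0\\0&0&1\end{pmatrix},\qquad
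\Lambda_j=\e_j(\e_j-\e_{j+1})^T\ \ (j=0,1,2),\qquad
\Lambda_3=-\sum_{j\in\Z_3}\e_{j+1}\e_j^T .
\]
The matrix $\bP_0$ is a projection onto $U$ with four nonzero entries. The supports of $\Lambda_0,\dots,\Lambda_3$ partition the nine positions. Each $\Lambda_j$ satisfies $\Lambda_j^TU\subset U$ and $\langle\Lambda_j,\bP_0\rangle=1$. The diagonal of $\Lambda_3$ is zero.

For $t\ge1$, let $W=U^{\otimes t}$ and $\bP=\bP_0^{\otimes t}$. The columns of $\bP$ lie in $W$, and the rows of $\bP-\bI$ lie in $W^\perp$. Let $\mathcal L_t$ consist of the $4^t-3^t$ products $\Lambda_{j_1}\otimes\dots\otimes\Lambda_{j_t}$ with at least one factor $\Lambda_3$. They have disjoint supports and zero diagonals, and they satisfy $\Lambda^TW\subset W$. Therefore
\begin{equation}\label{eq:checks}
\langle\Lambda,\bP\rangle=\langle\Lambda,\bP-\bI\rangle=1,\qquad \Lambda\text{ annihilates }W\otimes W^\perp\qquad(\Lambda\in\mathcal L_t).
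\end{equation}

Now take $p$ tensor factors, indexed by $\Z_p$, so that $\Sigma=(\Z_3^t)^p$. Define:
\begin{itemize}
\item $\M_b$ is $\bP$ in factor $b$ and $\bP-\bI$ in every other factor;
\item $W_b^+$ is $W$ in factor $b$ and the whole space in every other factor;
\item $W_b^-$ is the whole space in factor $b$ and $W^\perp$ in every other factor;
\item $W_\circ^+=W^{\otimes p}$ and $W_\circ^-=(W^\perp)^{\otimes p}$;
\item $\mathcal L$ consists of all $p$-fold Kronecker products of members of $\mathcal L_t$.
\end{itemize}
Then $\M_b\in W_b^+\otimes W_b^-$. If $b\ne b'$, factor $b$ of $W_b^+\otimes W_{b'}^-$ is $W\otimes W^\perp$. So (a) follows from \eqref{eq:checks}.

A position in $\Theta$ must be diagonal in some factor, and in every factor it must be diagonal or in the support of $\bP$. Hence
\[
\frac{|\Theta|}{|\mathcal L|}\le\frac{p\,3^t(4^t+3^t)^{p-1}}{(4^t-3^t)^p},
\]
which is at most $\kappa$ for large $t$. This proves (b).

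Part (c) holds because $W$ and $W^\perp$ are nonzero and translation invariant, and a cyclic shift of the $p$ factors carries $W_b^-$ to $W_{b+1}^-$. Finally, over every field, $W$ is spanned by the products of $\e_1-\e_0$ and $\e_2-\e_0$, and $W^\perp$ is spanned by the products that have one factor $\mathbf 1$ and standard basis vectors elsewhere.
\end{proof}

\section{Properties of the Hard Signals}
\label{app:hard}

\begin{proof}[Proof of Lemma~\ref{lm:hidden}]
Write $\Y$ as a linear combination of tensors $T\X^+_{S,\mathbf N}$, and let $\Y^-$ be the same combination of the tensors $T\X^-_{S,\mathbf N}$. The term of \eqref{eq:hard} indexed by $b$ lies in $\bigotimes_{(e,l)}\bar W_{b_e}^+\otimes\bar W_{b_e}^-$. So the columns of $\Y$ lie in $\D^+$ and the rows of $\Y^-$ lie in $\D^-$.

A position $z$ gives each slot a pair of indices $((x,i),(y,j))$. Call an edge \emph{exposed} at $z$ if $(x,y)\in\Theta$ for at least one of its $L$ slots. By \eqref{eq:T}, the entry of $T\M_b$ at $((x,i),(y,j))$ is $0$ if $i=2$ or $j=2$, and is $(\M_b)_{xy}$ otherwise. Hence, for fixed $S$ and $\mathbf N$, the entry at $z$ of
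\[
T\Big(\Big(\bigotimes_{(e,l)\in S}\M_{b_e}\Big)\otimes\mathbf N\Big)
\]
depends only on the labels of the exposed edges. By Lemma~\ref{lm:labels}(b), $\Y$ and $\Y^-$ agree at every position with at most $\sigma d$ exposed edges.

At a uniformly random translate of a fixed position, the pairs $(x,y)$ of the slots are independent and uniform on $\Sigma\times\Sigma$. The edges are then exposed independently, each with probability at most
\[
L|\Theta|/|\Sigma|^2\le L\kappa/w\le751\kappa .
\]
By a union bound over sets of edges and \eqref{eq:kappa}, more than $\sigma d$ edges are exposed with probability at most $2^{rd}(751\kappa)^{\sigma d}\le4^{-d}$.

The set $\Omega$ lies in a rectangle $I\times J$ with at most $k^2$ positions. With probability at least $1-k^24^{-d}$, the matrices $\tau\Y$ and $\tau\Y^-$ agree on the whole rectangle. Lemma~\ref{lm:rectangle} then gives $(\tau\Y)_\Omega\in\D_\Omega$.
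\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:far}]
Suppose first that $\F$ is finite, and take logarithms to base $q$. Let $\X$ be uniform on $\mathcal F_0$. Choose $\mathbf C\in\C$, as a function of $\X$, so that $T\mathbf C$ is a member of $\D$ nearest to $T\X$. Put $\mathbf E=\X-\mathbf C$. The fraction of nonzero entries of $T\mathbf E$ is $\dist(T\X,\D)$. We show that a typical entry of $T\mathbf E$ has almost full entropy.

\emph{Tensorization.} Consider three types of random linear map on the matrix space $\F^{\bar\Sigma\times\bar\Sigma}$ of one slot.
\begin{itemize}
\item Type $\mathsf T$ returns a uniformly chosen entry of $Tu$.
\item Type $\mathsf R$ returns the restriction of $u$ to $\{x,*\}\times\{y,*\}$, for uniform $x,y\in\Sigma$.
\item Type $\mathsf L$ returns $\langle\Lambda,u\rangle$, for uniform $\Lambda\in\mathcal L$.
\end{itemize}
Given a type for each slot, choose maps of these types independently, and let $\Phi$ be their tensor product. If $j$ slots have type $\mathsf R$, then $\Phi$ takes values in a space of dimension $4^j$. Define
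\[
\Psi=4^{-j}\,\E_\Phi\,H(\Phi\mathbf E),
\]
where the entropy is taken for fixed $\Phi$. Let $\Psi_{\mathsf T}$ be this quantity when all slots have type $\mathsf T$; it is the average entropy of an entry of $T\mathbf E$. Let $\Psi_S$ be its value when the slots in $S$ have type $\mathsf L$ and the rest have type $\mathsf R$.

Fix the maps on all slots but one and apply them to $\mathbf E$. The result is a random $\bar\Sigma\times\bar\Sigma$ array with entries in a finite vector space. Apply Lemma~\ref{lm:slot} and average over the fixed maps. This shows that $\Psi$ with type $\mathsf T$ in that slot is at least $1-\beta$ times $\Psi$ with type $\mathsf R$ there, plus $\beta$ times $\Psi$ with type $\mathsf L$ there. Doing this for each slot in turn gives
\begin{equation}\label{eq:hybrid}
\Psi_{\mathsf T}\ge\E_S\,\Psi_S ,
\end{equation}
where $S$ contains each slot independently with probability $\beta$.

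\emph{Most sets $S$ have $\Psi_S=1$.} Call $S$ \emph{good} if at most $|E|/10$ edges have no slot in $S$. Each edge has no slot in $S$ with probability $(1-\beta)^L\le e^{-3}<1/20$, independently of the others. By Hoeffding's inequality, $S$ is good with probability at least $1-e^{-rd/200}$.

Let $S$ be good, and fix any corresponding $\Phi$. By \eqref{eq:C}, $\C$ is the sum of the spaces $\bigotimes_{(e,l)}\bar W^+_{b^+_e}\otimes\bar W^-_{b^-_e}$ over $b^\pm\in Z^\pm$. For each such pair, Lemma~\ref{lm:labels}(a) gives an edge with $b_e^+\ne b_e^-$ that has a slot in $S$. By Lemma~\ref{lm:matrices}(a), the map on that slot annihilates its factor. Hence $\Phi\C=0$, and so $\Phi\mathbf E=\Phi\X$.

On the other hand, $\langle\Lambda,\M_b\rangle=1$ and $\sum_b\nu^+(b)=1$. So $\Phi\X^+_{S,\mathbf N}$ is the image of $\mathbf N$ under the restriction maps on $S^c$. The spaces $W_\circ^\pm$ are nonzero and translation invariant, so no coordinate vanishes identically on them. Each restriction therefore maps $\mathcal N$ onto $\F^{2\times2}$, and $\Phi$ maps $\mathcal F_0$ onto its whole target space. Thus $\Phi\mathbf E$ is uniform on that space, and $\Psi_S=1$. By \eqref{eq:hybrid},
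\[
\Psi_{\mathsf T}\ge1-e^{-rd/200}.
\]

\emph{From entropy to distance.} An $\F$-valued variable that is nonzero with probability $\rho$ has entropy at most
\[
H_q(\rho)=\rho\log_q(q-1)-\rho\log_q\rho-(1-\rho)\log_q(1-\rho).
\]
This function is concave, and it increases strictly from $0$ to $1$ on $[0,1-1/q]$. Concavity gives $\Psi_{\mathsf T}\le H_q(\E\dist(T\X,\D))$. So, if every member of $\mathcal F$ has distance less than $\varepsilon$ from $\D$, then
\begin{equation}\label{eq:final}
H_q(\varepsilon)\ge1-e^{-rd/200}.
\end{equation}
Since $\varepsilon<1-1/q$, this is false for large $d$.

\emph{The real field.} Let $\F=\R$, and suppose that every member of $\mathcal F$ has distance less than $\varepsilon$ from $\D$. For a set $K$ of positions, let $\R^K$ denote the tensors supported on $K$. Then $\mathcal F$ is covered by the finitely many subspaces $\D+\R^K$ with $|K|<\varepsilon m^d$, so it lies in one of them.

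By Lemmas~\ref{lm:labels} and~\ref{lm:matrices}, $\mathcal F$ and $\D$ have finite spanning sets with entries in $\Z[1/2]$. Their reductions modulo an odd prime $q$ span the corresponding spaces over $\F_q$. Each generator of $\mathcal F$ is a real, hence a rational, combination of the generators of $\D$ and the unit tensors on $K$. Reducing these identities shows that $\mathcal F\subset\D+\F_q^K$ over $\F_q$ for all sufficiently large primes $q$. So \eqref{eq:final} holds for all such $q$. Letting $q\to\infty$ gives $\varepsilon\ge1-e^{-rd/200}$. Since $\varepsilon<1$, this is false for large $d$.
\end{proof}

\end{document}
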